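\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[text={7.0in,9.5in},centering]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{re}{Remark}[section]
\newtheorem{ass}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\av}[1]{\big\langle #1 \big\rangle_t}

\begin{document}
\title{Limits to Diversity in the Stochastic Replicator Dynamics with Random Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Vlasic's replicator dynamic with white noise and Poissonian anomalies. Suppose that the two mutual invasion rates of each pair of strategies have mean at most $\beta$, and that each subpopulation has noise of its own with effective variance at least $v$. For every such game, with any number of strategies, the long-run average of Simpson's index $\sum_i s_i^2$ is at least $v/(v+2\beta)$ from almost every initial state. The constant is optimal. When the white noise is nondegenerate, the method gives a sharp converse to the known concentration estimates near an evolutionarily stable strategy. For equal white noise intensities and bounded payoffs, it also gives the best exponent, uniform in the number of strategies, for the time spent near the pure strategies. For white noise that lowers every growth rate by $\gamma$, the first bound is $1/(1+\beta/\gamma)$. For large $\beta/\gamma$ we construct games, with strong cyclic dominance, in which sufficiently rare and deep catastrophes with the same $\gamma$ give an index of at most $\exp\big(-(\beta/\gamma)^{1/6}/25\big)$.
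\end{abstract}

\smallskip
Catastrophes; entropy; evolutionarily stable strategy; jump stochastic differential equation; Simpson's index

\smallskip
92D15; 60H10; 91A22; 92D25

\section{Introduction}
Let $A=(a_{ij})$ be the payoff matrix of a symmetric game with $n\geq2$ pure strategies, and let $\Delta_n$ be the set of probability vectors with positive coordinates. A population is divided into one subpopulation for each strategy, with sizes $r_i(t)$ and frequencies $s_i(t)=r_i(t)/\sum_j r_j(t)$. If per capita growth equals expected payoff, the frequencies obey the replicator equation
\begin{equation}\label{rep}
\dot s_i=s_i\big((A\s)_i-\s^TA\s\big).
\end{equation}
Fudenberg and Harris \cite{FH92} perturbed the growth rates by independent white noises. Vlasic \cite{V12} added sudden events, called anomalies, and obtained the model
\begin{equation}\label{model}
dr_i(t)=r_i(t-)\Big(\big(A\s(t-)\big)_i\,dt+\sigma_i\,dW_i(t)+\int_\R h_i(x)\tilde N(dt,dx)\Big).
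\end{equation}
Here $N$ is a Poisson measure with intensity $dt\,\nu(dx)$, independent of the Wiener processes $W_i$, and $\tilde N$ is its compensated version. An anomaly of strength $x$ multiplies $r_i$ by $1+h_i(x)$.

Imhof \cite{I05} proved two estimates without jumps, which Vlasic extended to Equation \eqref{model}. If $A$ is conditionally negative definite with an interior evolutionarily stable strategy (ESS) $\p$, and the noise is small enough, the long-run mean of $|\s-\p|^2$ is at most $\kappa_J^2/|\lambda_2|$ \cite[Theorem 6.1]{V12}. The constant $\kappa_J$ measures the noise and $\lambda_2$ the definiteness of $A$. On the other hand, with nondegenerate white noise some frequency exceeds $1-\epsilon$ after a finite mean time, in every game \cite[Theorem 4.1]{V12}. The bound obtained for this time is exponential in a power of $1/\epsilon$, as is the more recent bound of Cauvin, Legacci, and Mertikopoulos \cite{CLM25} for regularized learning.

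Hofbauer and Imhof \cite{HI09} found the games for which the process without jumps has a Dirichlet invariant law. Engel and Piliouras \cite{EP23} studied concentration at the vertices in zero-sum games. Mallmin, Traulsen, and De Monte \cite{MTD25} used simulations and a single-species approximation to describe how noise makes a large community uneven when all species compete in the same way. We know of no earlier bound on diversity that holds for arbitrary games and does not deteriorate with $n$.

The noise in Equation \eqref{model} lowers the logarithmic growth rate of the $i^{th}$ subpopulation by
$$
\gamma_i:=\frac{\sigma_i^2}{2}+\int_\R\big(h_i-\log(1+h_i)\big)\,d\nu ,
$$
which we call the \textbf{growth penalty}. It is through this quantity that white noise enters the modified game of \cite{HI09}. Similarly, Ferragu, Marguet, and Smadi \cite{FMS26} show that catastrophes affect the outcome of competition between two types only through the mean logarithmic growth rates.

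This paper asks how well mixed a game can keep the population, and hence how far the two estimates above can be improved. We measure mixing by Simpson's index $|\s|^2=\sum_i s_i^2$, whose reciprocal is the effective number of strategies. We measure the game by the numbers
$$
b_{ij}:=\tfrac12\big[(a_{ij}-a_{jj})+(a_{ji}-a_{ii})\big].
$$
Thus $b_{ij}$ is the mean of the rates at which $i$ invades $j$ and $j$ invades $i$. It is unchanged when an antisymmetric matrix is added to $A$, or a constant to a row of $A$.

In Sections 2 and 3 we show that if all $b_{ij}\leq\beta$, and each subpopulation has noise of its own with effective variance at least $v$, then the long-run index is at least $v/(v+2\beta)$ from almost every initial state. No equilibrium, definiteness, or recurrence is assumed, and the noise may consist of jumps alone. With nondegenerate white noise we also obtain an attained lower bound for the mean of $|\s-\p|^2$. In Section 4, for equal white noise intensities, we replace the exponential bound on the time to approach a vertex by a power of $1/\epsilon$, and we find the best exponent valid for all $n$.

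For white noise with growth penalty $\gamma$, the effective number of strategies is therefore at most $1+\beta/\gamma$. One might expect this form of the bound to hold for catastrophes as well, and it does hold in the game $-\beta I$, which is extremal for white noise. In Section 5 we show that it fails in general by more than any power of $\beta/\gamma$. Under sufficiently rare and deep catastrophes, a suitable game maintains an effective number of at least $\exp\big((\beta/\gamma)^{1/6}/25\big)$ strategies when $\beta/\gamma$ is large.

\section{Deriving an Entropy Inequality for the Extended Dynamic}
We work under the following assumption.

\begin{ass}\label{ass}
The measure $\nu$ is finite, and each $h_i$ is a bounded Borel function with $\inf h_i>-1$.
\end{ass}

The jump functions in \cite{V12} are also continuously differentiable. We do not need this, and our examples can be chosen to satisfy it. Write $\uu=\one/n$ for the center of the simplex and $\av{Y}=t^{-1}\int_0^tY(t')\,dt'$ for the time average of a process $Y$. Put $X_i=\log r_i$, $\ell_i=\log(1+h_i)$, and $S_i(\z)=e^{z_i}/\sum_je^{z_j}$, so that $\s=\mathbf S(\X)$. By It\^o's lemma,
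\begin{equation}\label{log}
X_i(t)=X_i(0)+\int_0^t\big((A\s)_i-\gamma_i\big)dt'+Z_i(t),\qquad Z_i(t):=\sigma_iW_i(t)+\int_0^t\!\!\int_\R\ell_i(x)\tilde N(dt',dx).
\end{equation}
Between jumps $\X$ has the drift $D_i(\z)=(A\mathbf S(\z))_i-\gamma_i-\int\ell_i\,d\nu$. Since $\partial_iS_j=S_j(\delta_{ij}-S_i)$,
\begin{equation}\label{div}
\operatorname{div}\mathbf D=\sum_ia_{ii}S_i-\mathbf S^TA\mathbf S=-\sum_{i,j}b_{ij}S_iS_j .
\end{equation}
If all $b_{ij}\leq\beta$, selection therefore contracts volume at a rate of at most $\beta(1-|\s|^2)$, however large $n$ is.

The next lemma says that the noise cannot produce entropy faster than this contraction removes it. It is a pathwise relative of the bounds on the Fisher information of invariant densities \cite{BR95}. The test functions come from the variational formulas for Fisher information and relative entropy, as in \cite{DV75}, and the exponential weight is of the kind used in fluctuation theorems \cite{S05}.

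\begin{lem}\label{entropy}
Let $\mathbf F:\R^n\to\R^n$ and $f:\R^n\times\R\to\R$ be bounded Borel functions, smooth in $\z\in\R^n$, with bounded $\z$-derivatives of each order. Define
$$
\Psi(\z)=\sum_i\sigma_i^2\Big(\partial_iF_i-\frac{F_i^2}{2}\Big)+\int_\R\Big(f\big(\z+\bl(x),x\big)+1-e^{f(\z,x)}\Big)\nu(dx)-\sum_{i,j}b_{ij}S_iS_j .
$$
For Lebesgue almost every $\X(0)$ we have $\limsup_{t\to\infty}\av{\Psi(\X)}\leq0$ a.s. If all $\sigma_i>0$, this holds for every $\X(0)$.
\end{lem}

\begin{proof}
Put $U(\z)=\Psi(\z)-\int f(\z+\bl(x),x)\nu(dx)$ and define a positive weight by
$$
\log\Lambda_t=\sum_i\int_0^t\sigma_iF_i(\X)\,dW_i+\int_0^t\!\!\int_\R f\big(\X(t'-)+\bl(x),x\big)N(dt',dx)+\int_0^tU(\X)\,dt'.
$$
Then $\log\Lambda_t-\int_0^t\Psi(\X)dt'$ is a martingale with predictable quadratic variation $O(t)$, so it is $o(t)$ a.s. By It\^o's lemma and Equation \eqref{div}, the drift of $\Lambda_t\phi(\X(t))$ is $\Lambda_t\,\mathcal G\phi(\X(t))$, where
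$$
\mathcal G\phi(\z)=\operatorname{div}(\mathbf D\phi)+\sum_i\sigma_i^2\,\partial_i\Big(\frac12\partial_i\phi+F_i\phi\Big)+\int_\R\Big(e^{f(\z+\bl,x)}\phi(\z+\bl)-e^{f(\z,x)}\phi(\z)\Big)\nu(dx).
$$
In particular $\int\mathcal G\phi\,d\z=0$ whenever $\phi$ and its first two derivatives are continuous and integrable.

Take $\phi(\z)=(1+|\z|^2)^{-n}$ and $\phi_t(\z)=\E_\z[\Lambda_t\phi(\X(t))]$, and let $t$ range over a bounded interval. The noise in Equation \eqref{log} is additive, so the first two derivatives of $\X(t)$ with respect to $\z=\X(0)$ are bounded by constants. By the boundedness assumptions and Burkholder's inequality, $\X(t)-\z$, $\Lambda_t$, and the first two $\z$-derivatives of $\Lambda_t$ have moments of every order, bounded uniformly in $\z$. Moreover $\phi(\z+\y)\leq2^n\phi(\z)(1+|\y|^2)^n$. Differentiating under the expectation shows that $\phi_t$ is $C^2$, and that $\phi_t$, its first two derivatives, and $\mathcal G\phi_t$ are bounded by a constant times $\phi$. The Markov property gives
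$$
\phi_{t+\delta}(\z)-\phi_t(\z)=\int_0^\delta\E_\z\big[\Lambda_{t'}\,\mathcal G\phi_t(\X(t'))\big]dt'.
$$
By dominated convergence, $t\mapsto\int\phi_t\,d\z$ is locally Lipschitz with right derivative $\int\mathcal G\phi_t\,d\z=0$. It is therefore constant.

It follows that $\sum_kk^{-2}\phi_k(\z)<\infty$ for almost every $\z$. For such $\z$, almost surely $\Lambda_k\phi(\X(k))\leq k^2$ for all large integers $k$. Since $|\X(k)|=O(k)$ a.s., we get $\limsup k^{-1}\log\Lambda_k\leq0$. As $\Psi$ is bounded, the first claim follows. If all $\sigma_i>0$, then $\X(1)$ has a density by Girsanov's theorem, and the Markov property gives the second claim.
\end{proof}

\section{Lower Bounds for Simpson's Index and for the Distance to an Interior Strategy}
Define the effective size of a jump by $d_i(x)=1-e^{-|\ell_i(x)|}$. This equals $|h_i|$ for a loss and $h_i/(1+h_i)$ for a gain. Let $E_i$ be the set of $x$ for which $h_i(x)\neq0$ and $h_j(x)=0$ for all $j\neq i$. The \textbf{effective variance} of the noise belonging to the $i^{th}$ subpopulation alone is
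$$
v_i:=\sigma_i^2+\int_{E_i}d_i(x)^2\,\nu(dx).
$$
In part (i) below, the anomalies that strike several subpopulations at once are arbitrary. Part (ii) makes use of them.

\begin{thm}\label{simpson}
The following hold a.s.\ for almost every initial state in $\Delta_n$, and for every initial state if all $\sigma_i>0$.
\begin{enumerate}[(i)]
\item If $\beta,v>0$, and $b_{ij}\leq\beta$ and $v_i\geq v$ for all $i,j$, then
$$
\liminf_{t\to\infty}\av{|\s|^2}\geq\frac{v}{v+2\beta}.
$$
\item Suppose that for each $x$ the numbers $h_1(x),\dots,h_n(x)$ are all nonpositive or all nonnegative. Put $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)+\int\mathbf d\mathbf d^Td\nu$. If $\theta>0$ and $4b_{ij}\leq\theta(\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij})$ for all $i,j$, then
$$
\liminf_{t\to\infty}\av{(1+\theta)\,\s^T\Sigma\s-\textstyle\sum_i\Sigma_{ii}s_i}\geq0 .
$$
\end{enumerate}
\end{thm}

\begin{proof}
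Fix $c>0$ and an $x$ for which the $h_i(x)$ have a common sign. Put $\bar d(\z)=\sum_id_iS_i(\z)$ and $\operatorname{Var}(\z)=\sum_id_i^2S_i(\z)-\bar d(\z)^2$. In the nonpositive case $e^{\ell_i}=1-d_i$, and in the nonnegative case $e^{-\ell_i}=1-d_i$. Taking the upper sign in the first case and the lower sign in the second,
$$
\bar d(\z\pm\bl)=\frac{\sum_id_i(1-d_i)S_i(\z)}{1-\bar d(\z)}=\bar d(\z)-\frac{\operatorname{Var}(\z)}{1-\bar d(\z)}\leq\bar d(\z)-\operatorname{Var}(\z).
$$
Choose $f(\z,x)=-c\,\bar d(\z)$ in the first case and $f(\z,x)=\log\big(1+c\,\bar d(\z-\bl)\big)$ in the second. For $a\geq0$, both $1-e^{-a}$ and $\log(1+a)$ are at least $a-a^2/2$. Hence in both cases
\begin{equation}\label{jump}
f(\z+\bl,x)+1-e^{f(\z,x)}\geq c\operatorname{Var}(\z)-\frac{c^2}{2}\,\bar d(\z)^2 .
\end{equation}

For (i), let $c_i=2\beta/v_i$ and $F_i=c_iS_i$. On $E_i$ use the function $f$ above with $c=c_i$, and put $f=0$ for all other $x$. On $E_i$ we have $\bar d=d_is_i$ and $\operatorname{Var}=d_i^2s_i(1-s_i)$, where $\s=\mathbf S(\z)$. Therefore
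$$
\Psi\geq\sum_iv_i\Big(c_is_i(1-s_i)-\frac{c_i^2s_i^2}{2}\Big)-\beta\big(1-|\s|^2\big)\geq\beta\Big(1-\Big(1+\frac{2\beta}{v}\Big)|\s|^2\Big),
$$
and Lemma \ref{entropy} applies.

For (ii), take $\mathbf F=\theta\mathbf S$ and $c=\theta$ for every $x$. Let $\zeta=\sum_i\Sigma_{ii}s_i-\s^T\Sigma\s$. The hypothesis gives $\sum b_{ij}s_is_j\leq\theta\zeta/2$. By Equation \eqref{jump}, $\Psi\geq\theta\zeta-\frac{\theta^2}{2}\s^T\Sigma\s-\frac{\theta}{2}\zeta$, and Lemma \ref{entropy} applies again.
\end{proof}

When all $h_i\leq0$, the matrix $\Sigma$ is the covariance rate of the relative increments $dr_i/r_i$, and $\s^T\Sigma\s$ is the corresponding variance rate for the whole population. Part (ii) then says that diversification reduces this variance by a factor of at most $1+\theta$.

\begin{re}
The sign condition in (ii) can always be arranged. Dividing all the numbers $1+h_i(x)$ by their maximum leaves the frequencies unchanged, provided that suitable constants are added to the rows of $A$, and this does not alter $b_{ij}$. For $n=2$ and $h_1=h_2+\epsilon$ with $\epsilon<0$, one finds $\Sigma_{11}+\Sigma_{22}-2\Sigma_{12}=\sigma_1^2+\sigma_2^2+\epsilon^2\int(1+h_2)^{-2}d\nu$. This is the variance of the approximating diffusion in \cite[Section 3]{V12}, which thus yields a rigorous one-sided bound even when $\epsilon$ is not small.
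\end{re}

We now turn to the quantity that is bounded from above in \cite[Theorem 6.1]{V12}. We use the following case of \cite[Corollary 3.8]{HI09}. If there are no jumps, all $\sigma_i=\sigma>0$, and $A=\beta(\q\one^T-I)$ with $\beta>0$ and $\q\in\Delta_n$, then $\s(t)$ is positive recurrent and its invariant law is Dirichlet with parameter $(2\beta/\sigma^2)\q$. For $\q=\uu$ the frequencies are those of the game $-\beta I$.

\begin{thm}\label{distance}
Suppose that $\beta>0$, all $b_{ij}\leq\beta$, and all $\sigma_i\geq\sigma>0$. Put $\theta=2\beta/\sigma^2$. For arbitrary anomalies, every $\p\in\overline\Delta_n$, and every initial state,
\begin{equation}\label{dist}
\liminf_{t\to\infty}\av{|\s-\p|^2}\geq\frac{1}{1+\theta}\Big(1-|\p|^2-\frac{|\p-\uu|^2}{\theta}\Big)\qquad\text{a.s.}
\end{equation}
If $\q:=\p+(\p-\uu)/\theta$ lies in $\Delta_n$, then equality holds for $A=\beta(\q\one^T-I)$ with all $\sigma_i=\sigma$ and no jumps.
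\end{thm}

\begin{proof}
Take $f=0$ and $F_i=2\beta\sigma_i^{-2}(S_i-q_i)$ in Lemma \ref{entropy}. Then $\Psi\geq\beta\big(1-|\s|^2-\theta|\s-\q|^2\big)$. Expanding about $\p$ gives
$$
|\s|^2+\theta|\s-\q|^2=(1+\theta)|\s-\p|^2+|\p|^2+|\p-\uu|^2/\theta ,
$$
which proves Equation \eqref{dist}. Under the Dirichlet law with parameter $\theta\q$, the mean of $\s$ is $\q$ and the mean of $|\s-\q|^2$ is $(1-|\q|^2)/(1+\theta)$. The left side of the last display therefore has mean one, and the ergodic theorem gives equality.
\end{proof}

For $A=-\beta I$, equal $\sigma_i$, and no jumps, the upper bound of Imhof and Vlasic has the value $(1-1/n)/\theta$. By Equation \eqref{dist}, no game with $b_{ij}\leq\beta$ and no choice of anomalies brings the mean of $|\s-\uu|^2$ below $(1-1/n)/(1+\theta)$. The game $-\beta I$ attains this value, and its long-run index is $(1+\theta/n)/(1+\theta)$. Letting $n\to\infty$ shows that the constant in Theorem \ref{simpson}(i) is optimal.

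The same game can be used to test the bound when there are jumps.

\begin{prop}\label{diagonal}
Let $A=-\beta I$ with $\beta>0$, and let all $\sigma_i=\sigma\geq0$. Suppose that each subpopulation, independently of the others, is multiplied by $1+h$ at rate $\nu_0(dh)$. Let $\gamma$ be the common growth penalty. From every initial state, $\limsup\av{|\s|^2}\leq\gamma/\beta+1/n$ a.s. If $\nu_0$ is carried by $(-1,0]$, then also $\liminf\av{|\s|^2}\geq(\gamma+\beta/n)/(\gamma+\beta)$ a.s.
\end{prop}

\begin{proof}
The drift $-\beta(s_i-s_j)$ of $X_i-X_j$ in Equation \eqref{log} points toward zero. Hence $|X_i-X_j|(t)\leq|X_i-X_j|(0)+2\sup_{[0,t]}|Z_i-Z_j|=o(t)$, and $-n^{-1}\sum_i\log s_i(t)=o(t)$. The martingale part of this last process is also $o(t)$, so its drift
$$
\frac{\beta}{n}+\gamma-\beta|\s|^2-\frac{\sigma^2}{2}|\s|^2-\sum_i\int\big(hs_i-\log(1+hs_i)\big)\nu_0(dh)
$$
has time average tending to zero. The integrand equals $s_i^2\int_0^1h^2a(1+hs_ia)^{-1}da$. It is nonnegative, which gives the upper bound. For $h\leq0$ it is at most $s_i^2(h-\log(1+h))$, which gives the lower bound.
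\end{proof}

If $|\log(1+h)|\leq L$, the ratio $2\gamma/v$ is bounded by a function of $L$ that tends to one as $L\to0$. For jumps of bounded size and $\beta\geq v$, Theorem \ref{simpson}(i) therefore has the correct order as $n\to\infty$. For deep catastrophes $\gamma$ is much larger than $v$, and we return to this gap in Section 5.

\section{The Time Spent Near the Pure Strategies}
For $\epsilon>0$ let $\mathcal V_\epsilon=\{\y\in\Delta_n:\max_iy_i\geq1-\epsilon\}$, and let $\tau_\epsilon$ be the hitting time of $\mathcal V_\epsilon$. The following theorem is a quantitative form of \cite[Theorem 4.1]{V12}. Its constants do not depend on the anomalies.

\begin{thm}\label{vertices}
Suppose that all $\sigma_i=\sigma>0$, and that $|a_{ij}-a_{ik}|\leq\omega$ for all $i,j,k$, where $\omega>0$. Put $\theta=2\omega/\sigma^2$ and let $\eta>0$. There are positive constants $c=c(\theta,\eta)$ and $c'=c'(\theta,\eta,\sigma,n)$ such that, for every $0<\epsilon\leq1/2$ and every initial state,
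$$
\liminf_{t\to\infty}\av{\one_{\mathcal V_\epsilon}(\s)}\geq c\,\epsilon^{\theta+\eta}\quad\text{a.s.},\qquad\text{and}\qquad\E[\tau_\epsilon]\leq c'\epsilon^{-\theta-\eta}.
$$
Neither statement holds for all $n$ with an exponent smaller than $\theta$, even if both constants may depend on $n$.
\end{thm}

\begin{proof}
Rescale time so that $\sigma=1$ and $\omega=\theta/2$. Fix $\alpha\in(0,1)$ with $(\theta+\alpha)^2/\theta<\theta+\eta$, and put $T=\omega^{-1}\log(1/\epsilon)$. By Equation \eqref{log},
$$
X_i(t+T)=X_i(t)+\xi_i+B_i+\rho_i,\qquad B_i:=W_i(t+T)-W_i(t),\qquad0\leq\rho_i\leq\omega T .
$$
Here $\xi_i$ is $(\min_ja_{ij}-\gamma_i)T$ plus the increment of the compensated jump term. The vectors $\boldsymbol\xi$ and $\mathbf B$ are independent of each other and of the past, and their laws do not depend on $t$.

Put $\chi(\z)=|\mathbf S(\alpha\z)|^2$ and $\bar\chi(\z)=\E[\chi(\z+\boldsymbol\xi)]$. Apply Lemma \ref{entropy} with $f=0$ and $\mathbf F(\z)=(\theta/\alpha)\E[\mathbf S(\alpha(\z+\boldsymbol\xi))]$. We have $\operatorname{div}\mathbf F=\theta(1-\bar\chi)$, $|\mathbf F|^2\leq(\theta/\alpha)^2\bar\chi$, and $b_{ij}\leq\theta/2$. Thus $\Psi\geq\frac\theta2\big(1-(2+\theta/\alpha^2)\bar\chi\big)$, and
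\begin{equation}\label{chi}
\liminf_{t\to\infty}\av{\bar\chi(\X)}\geq2\chi_0\quad\text{a.s.},\qquad\text{where }\chi_0:=\tfrac12\big(2+\theta/\alpha^2\big)^{-1}.
\end{equation}

Condition on $\z=\X(t)+\boldsymbol\xi$, suppose that $\chi(\z)\geq\chi_0$, and let $z_k$ be the largest coordinate. Since $\chi(\z)\leq S_k(\alpha\z)$, we have $\sum_je^{\alpha(z_j-z_k)}\leq1/\chi_0$. By Markov's inequality, with probability at least $1/2$,
$$
\sum_{j\neq k}e^{z_j-z_k+B_j}\leq\Big(\sum_{j\neq k}e^{\alpha(z_j-z_k+B_j)}\Big)^{1/\alpha}\leq(2/\chi_0)^{1/\alpha}e^{\alpha T/2}.
$$
If the independent event $B_k\geq(\theta+\alpha/2)T+\alpha^{-1}\log(2/\chi_0)$ also occurs, then $\sum_{j\neq k}s_j/s_k\leq e^{-\omega T}=\epsilon$ at time $t+T$. As $T\geq\omega^{-1}\log2$, the Gaussian tail estimate shows that the two events occur together with probability at least
$$
\delta:=c_0e^{-(\theta+\alpha)^2T/2}=c_0\,\epsilon^{(\theta+\alpha)^2/\theta},\qquad c_0=c_0(\theta,\alpha,\chi_0)>0 .
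$$
Since $\chi\leq1$, it follows that $P\big(\s(t+T)\in\mathcal V_\epsilon\,|\,\X(t)\big)\geq\delta\big(\bar\chi(\X(t))-\chi_0\big)$. Integrate the difference between $\one_{\mathcal V_\epsilon}(\s(t+T))$ and this conditional probability over $t\in[jT,(j+1)T]$. The integrals with $j$ even are bounded martingale differences, as are those with $j$ odd. Their averages tend to zero a.s., and Equation \eqref{chi} gives the first bound.

We always have $\chi\geq1/n$. Replacing $\chi_0$ by $1/n$ gives a probability of at least $\delta$ from every state, with $c_0$ now depending on $n$. Hence $\E[\tau_\epsilon]\leq T/\delta$, which gives the second bound.

For sharpness, take $A=-\omega I$ and no jumps. Under the invariant law $\pi$, each coordinate has the Beta$(\theta/n,\theta-\theta/n)$ distribution, so $\pi(\mathcal V_\epsilon)$ has order $\epsilon^{\theta(1-1/n)}$ as $\epsilon\to0$. Put $\epsilon'=e^{\omega+2}\epsilon$. A path starting in $\mathcal V_\epsilon$ stays in $\mathcal V_{\epsilon'}$ for one unit of time if no $W_i$ moves by more than one, an event of probability $c_n>0$. By the strong Markov property, $c_nP_\pi(\tau_\epsilon\leq t)\leq(t+1)\pi(\mathcal V_{\epsilon'})$. Thus $\E_\pi[\tau_\epsilon]$ is at least a constant times $\epsilon^{-\theta(1-1/n)}$ for small $\epsilon$. Taking $n$ large finishes the proof.
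\end{proof}

\section{Diversity in the Presence of Rare and Deep Catastrophes}
In this section all $\sigma_i=0$, and each subpopulation, independently at rate $\lambda$, is multiplied by $e^{-L}$. This is Equation \eqref{model} with $\nu=\lambda(\delta_1+\dots+\delta_n)$ and $h_i(j)=(e^{-L}-1)\delta_{ij}$. We call these anomalies \textbf{catastrophes of depth $L$}. Their growth penalty is $\gamma=\lambda(L-1+e^{-L})$. The compensators are equal, so between catastrophes the frequencies follow Equation \eqref{rep}.

\begin{thm}\label{main}
There is an absolute constant $\theta_0$ with the following property. Let $\beta,\gamma>0$ and $\theta=\beta/\gamma\geq\theta_0$. There are a conditionally negative definite game, with an interior ESS and all $b_{ij}\leq\beta$, and a number $L_0$, such that under catastrophes of any depth $L\geq L_0$ and growth penalty $\gamma$,
$$
\limsup_{t\to\infty}\av{|\s|^2}\leq\exp\big(-\theta^{1/6}/25\big)\qquad\text{a.s.}
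$$
from every initial state in $\Delta_n$.
\end{thm}

By Theorem \ref{simpson}, white noise with the same growth penalty gives an index of at least $1/(1+\theta)$ in the same game. By Proposition \ref{diagonal}, so do the same catastrophes in the game $-\beta I$.

The construction uses strong cyclic dominance to hold the population near a subspace of low dimension. This subspace contains evenly spread states that avoid any few prescribed strategies. After a catastrophe the population waits near such a state while the damaged strategy recovers. The use of a random Fourier subspace with this property is borrowed from sparse recovery \cite{CRT06,DT05}.

Let $J$ be a large integer, $n=2^J+1$, and $m=32J^3$. Index the strategies by $\mathbb Z_n$. Choose $k_1,\dots,k_m\in\mathbb Z_n$ so that the $2m$ residues $\pm k_a$ are distinct and
\begin{equation}\label{coherence}
g(i):=\frac1m\sum_{a=1}^m\cos\frac{2\pi k_ai}{n}\qquad\text{satisfies}\qquad|g(i)|\leq\frac1{4J}\quad\text{for all }i\neq0 .
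\end{equation}
By Hoeffding's inequality, independent uniform choices fail with probability at most $2ne^{-J}+4m^2/n<1$. Let $G=(g(i-j))$. Then $\Pi=(2m/n)G$ is the orthogonal projection onto the space $V$ spanned by the corresponding sines and cosines. This space has dimension $2m$ and is orthogonal to $\one$.

Put $w=\lfloor n/(12m)\rfloor$, and define circulant matrices by $(C\y)_i=y_{i-1}-y_{i+1}$ and $(B\y)_i=\sum_{l=0}^{w-1}y_{i+2l}$. The matrix $C$ is the cyclic game known as the Volterra lattice. Set
$$
K=C(I-\Pi),\qquad R=I+G+\frac1w(I-\Pi)B^TB(I-\Pi),\qquad Q(\y)=\y^TR\y .
$$
Circulant matrices commute, so $K$ is antisymmetric and $GK=0$. Since $n$ is odd, $\ker C=\R\one$ and $\ker K=V\oplus\R\one$. We have $Q(\y)\geq|\y|^2$, and $R$ acts on $V$ as a scalar. Also $R_{ii}\leq3$, because $|(I-\Pi)B\mathbf e_i|^2\leq w$. Our game is
\begin{equation}\label{game}
A=\Omega K-R+\mathbf c\one^T,
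\end{equation}
where $\mathbf c\perp\ker K$ is chosen in Lemma \ref{boundary} and $\Omega$ is then taken large. For $\y\perp\one$ we have $\y^TA\y=-Q(\y)$. Hence $A$ is conditionally negative definite and $b_{ij}=\frac12Q(\mathbf e_i-\mathbf e_j)\leq6$.

Recall that $\q\in\overline\Delta_n$ is a rest point of Equation \eqref{rep} if $(A\q)_i$ is constant on the support of $\q$. The first two lemmas describe the rest points, and the next two describe the paths.

\begin{lem}\label{holes}
Fix $\mathbf c\perp\ker K$. For all large $\Omega$ and every $M\subset\mathbb Z_n$ with $|M|\leq J$, there is a rest point $\q^M$ that vanishes on $M$ and satisfies $\frac1{2n}\leq q^M_i\leq\frac2n$ for $i\notin M$. The point $\p:=\q^\emptyset$ is an interior ESS, and $\p\to\uu$ as $\Omega\to\infty$.
\end{lem}

\begin{proof}
By Equation \eqref{coherence}, the principal submatrix of $G$ indexed by $M$ has unit diagonal and absolute off-diagonal row sums at most $1/4$. It is therefore invertible, and there is a vector $\mathbf a$, supported on $M$, with $(G\mathbf a)_i=1/n$ on $M$ and $|a_i|\leq4/(3n)$. The vector $\q=\uu-G\mathbf a$ vanishes on $M$, sums to one, lies in $\ker K$, and satisfies $|nq_i-1|\leq1/3$ off $M$.

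Let $\mathcal E$ be the space of vectors that vanish on $M$ and sum to zero, and let $P$ be the orthogonal projection onto it. For $\y\in\mathcal E$, the payoffs $A(\q+\y)$ are constant off $M$ exactly when
$$
P(\Omega K-R)\y=P(R\q-\mathbf c).
$$
Since $\y^T(\Omega K-R)\y\leq-|\y|^2$, the operator on the left has an inverse on $\mathcal E$ of norm at most one.

Suppose that $\y'\in\mathcal E$ and $PK\y'=0$. Then $K\y'=\kappa\one+\mathbf a'$ for a scalar $\kappa$ and a vector $\mathbf a'$ supported on $M$. Multiplying by $G$ gives $G\mathbf a'=0$, so $\mathbf a'=0$. Multiplying by $\one^T$ then gives $\kappa=0$. Thus $\y'\in V$. It follows that $\y'\perp\mathbf c$. It also follows that $\y'^TR\q$ is a multiple of $\y'^T\q=-(n/2m)\,\y'^T\mathbf a=0$.

So $P(R\q-\mathbf c)$ is orthogonal to the kernel of the antisymmetric operator $PK$ on $\mathcal E$. It therefore equals $PK\z$ for some $\z\in\mathcal E$ that does not depend on $\Omega$. The solution $\y$ satisfies $P(\Omega K-R)(\y-\z/\Omega)=PR\z/\Omega$, so $|\y|=O(1/\Omega)$. Take $\q^M=\q+\y$. Finally, an interior rest point of a conditionally negative definite game is an ESS.
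\end{proof}

\begin{lem}\label{boundary}
Put $\mu=1/(20m^2)$. The vector $\mathbf c$ can be chosen so that, for all large $\Omega$, every rest point $\q$ on the boundary of the simplex satisfies $Q(\q-\p)\geq\mu$.
\end{lem}

\begin{proof}
A nonempty proper subset $\mathcal S$ of $\mathbb Z_n$ splits into maximal arcs of consecutive points. Call the first, third, fifth, \dots\ points of each arc of odd size \emph{marked}. If $\y$ is the indicator of the marked points of one arc, then $C\y$ vanishes on $\mathcal S$.

Suppose that $\mathcal S$ has more than $2m+1=\dim\ker K$ odd arcs. Some nonzero linear combination $\y_{\mathcal S}$ of their indicators is then orthogonal to $\ker K$, and $K\y_{\mathcal S}=C\y_{\mathcal S}$ vanishes on $\mathcal S$. Choose $\mathbf c\in(\ker K)^\perp$ orthogonal to none of these finitely many vectors. Scale it so that $|\mathbf c^T\y_{\mathcal S}|>\max_i|(R\y_{\mathcal S})_i|$ for each of them. A rest point $\q$ with support $\mathcal S$ would satisfy $0=\y_{\mathcal S}^TA\q=\mathbf c^T\y_{\mathcal S}-\q^TR\y_{\mathcal S}$, which is impossible. Hence, for every $\Omega$, the support of a boundary rest point has at most $2m+1$ odd arcs.

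If the lemma fails, there is a sequence $\Omega\to\infty$ with boundary rest points $\q_\Omega$, having a common support $\mathcal S$, that converge to a point $\q$ with $Q(\q-\uu)\leq\mu$. On $\mathcal S$ we have $(A\q_\Omega)_i=\q_\Omega^TA\q_\Omega=O(1)$, so $K\q$ vanishes on $\mathcal S$. In terms of $\z=(I-\Pi)\q$, this says that
\begin{equation}\label{chain}
z_{i-1}=z_{i+1}\qquad\text{for }i\in\mathcal S .
\end{equation}
The Cauchy-Schwarz inequality gives $(G\q)_i^2\leq\q^TG\q\leq Q(\q-\uu)\leq\mu$. Thus $|(\Pi\q)_i|\leq2m\sqrt\mu/n\leq1/(2n)$, and so $z_i\leq1/(2n)$ for $i\notin\mathcal S$. Equation \eqref{chain} carries this bound inward from both ends of each arc. It therefore holds at every unmarked point.

No two marked points are adjacent, so there are at most $n/2$ of them. They form at most $3m$ progressions of step two. The window $\{i,i+2,\dots,i+2(w-1)\}$ therefore contains a marked point for at most $n/2+3mw\leq3n/4$ values of $i$. For each remaining $i$ we have $(B(\z-\uu))_i\leq-w/(2n)$. Since $\z-\uu=(I-\Pi)(\q-\uu)$,
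$$
Q(\q-\uu)\geq\frac1w\cdot\frac n4\cdot\frac{w^2}{4n^2}=\frac{w}{16n}\geq\frac{1}{200m}>\mu
$$
for large $J$. This is a contradiction.
\end{proof}

Fix $\mathbf c$ and $\Omega$ so that both lemmas hold. The constants $\Gamma_1$ and $\Gamma_2$ below depend on the game, but not on $L$ or $\lambda$. Let $H(\s)=\sum_ip_i\log(p_i/s_i)$. The next proof uses invariant measures on the boundary, as is customary in permanence theory \cite{S00}.

\begin{lem}\label{drain}
There is a constant $\Gamma_1$ such that every interior solution of Equation \eqref{rep} satisfies
$$
H(\s(t))\leq\big(H(\s(0))-\mu t/2\big)^++\Gamma_1\qquad\text{for all }t\geq0 .
$$
\end{lem}

\begin{proof}
Along a solution, $\dot H=(\s-\p)^TA\s=-Q(\s-\p)\leq0$. It suffices to find $k\geq1$ such that $H$ falls by at least $\mu k/2$ in time $k$ whenever it starts above $k^2$. We may then take $\Gamma_1=k^2+\mu k/2$.

Suppose that there is no such $k$, and choose an offending solution for each integer $k$. Along it $H\geq k^2-\mu k/2$ on $[0,k]$. The occupation measures of these solutions on $[0,k]$ accumulate at an invariant probability measure on the boundary, under which $Q(\s-\p)$ has mean at most $\mu/2$. The same bound holds for some ergodic component.

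This component is carried by the relative interior of one proper face. Let $\q$ be its mean. For $i,j$ in the support of the face, $\frac{d}{dt}\log(s_i/s_j)=(A\s)_i-(A\s)_j$. Birkhoff's theorem and Poincar\'e recurrence give $(A\q)_i=(A\q)_j$, so $\q$ is a boundary rest point. Jensen's inequality gives $Q(\q-\p)\leq\mu/2$, contradicting Lemma \ref{boundary}.
\end{proof}

\begin{lem}\label{repair}
There is a constant $\Gamma_2$ with the following property. If $H(\s(0))\leq\Gamma_1$, and at most $J$ catastrophes, of any depth, occur in $(0,t]$, then
$$
\int_0^t|\s|^2dt'\leq\Gamma_2+\frac{6t}{n}.
$$
\end{lem}

\begin{proof}
For $|M|\leq J$ put $H_M(\s)=-\sum_{i\notin M}q^M_i\log s_i\geq0$. For $i\in M$, the bounds in Lemma \ref{holes} give
\begin{equation}\label{compare}
H_M\leq4H_{M\setminus\{i\}}\qquad\text{and}\qquad H_{M\setminus\{i\}}\leq4H_M-\log s_i .
\end{equation}
Choose $\Gamma>0$ with $2J\max_{i,j}|a_{ij}|\,e^{-\Gamma}\leq64^{-J}/n$. For $0\leq j\leq J$ define
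$$
\Phi_j(\s)=\min_{|M|\leq j}8^{|M|-2j}\big(H_M(\s)+\Gamma\big).
$$
Let $\delta(\s)$ be the distance from $\s$ to the finite set of points $\q^M$.

Suppose that $M$ attains the minimum and $i\in M$. Then $8(H_M+\Gamma)\leq H_{M\setminus\{i\}}+\Gamma$, and Equation \eqref{compare} gives $s_i\leq e^{-\Gamma}$. Since $A\q^M$ is constant off $M$, along Equation \eqref{rep} we have
$$
\dot H_M=-Q(\s-\q^M)+(\s-\q^M)^TA\q^M\leq-\delta(\s)^2+2\max_{i,j}|a_{ij}|\sum_{i\in M}s_i\leq-\delta(\s)^2+\frac{64^{-J}}{n}.
$$
The weights $8^{|M|-2j}$ lie between $64^{-J}$ and $1$. Between catastrophes $\Phi_j(\s(t))$ is locally Lipschitz, and its derivative is therefore at most $64^{-J}(1/n-\delta(\s)^2)$ almost everywhere.

Now let a catastrophe strike strategy $i$, with $j<J$, and let $M$ attain the minimum in $\Phi_j$ just before it. All frequencies other than $s_i$ increase, so $H_{M\cup\{i\}}$ does not increase. Using $M\cup\{i\}$ in the definition of $\Phi_{j+1}$, together with Equation \eqref{compare}, gives $\Phi_{j+1}(\s(t))\leq\Phi_j(\s(t-))$.

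Letting $j$ count the catastrophes, and using $\Phi_j\geq0$, we obtain
$$
\int_0^t\delta(\s)^2dt'\leq64^J\Phi_0(\s(0))+\frac tn\leq64^J\big(\Gamma_1+\log n+\Gamma\big)+\frac tn .
$$
Finally $|\q^M|^2\leq2/n$, so $|\s|^2\leq2\delta(\s)^2+4/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Multiplying $A$ and $\lambda$ by the same constant only changes the unit of time, so we may take $\beta=6$ and $\gamma=6/\theta$. Let $J=\lfloor\theta^{1/6}/15\rfloor$, so that $\theta\geq10^4m^2$, and use the game in Equation \eqref{game}. Take $L\geq\max\{2,n\Gamma_1\}$. Then $\lambda L\leq2\gamma$.

Regard the catastrophes as customers of a queue with one server. They arrive at rate $n\lambda$, and each needs service time $\tau=6L/(n\mu)$. The load is
$$
\rho=n\lambda\tau\leq\frac{12\gamma}{\mu}=\frac{1440m^2}{\theta}<\frac1{2e}.
$$
Let $Y(t)$ be the remaining work, started from $Y(0)=2H(\s(0))/\mu$. A catastrophe striking $i$ raises $H$ by at most $p_iL\leq2L/n$, and it raises $\mu Y/2$ by $3L/n\geq2L/n+\Gamma_1$. By Lemma \ref{drain} and induction, $H\leq\mu Y/2$ just after every catastrophe, and $H\leq\mu Y/2+\Gamma_1$ at all times. In particular $H\leq\Gamma_1$ whenever the queue is empty.

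Cut time at the moments when the queue empties. After an a.s.\ finite initial segment, the cycles of the queue are independent and identically distributed. Each consists of an idle period of mean $1/(n\lambda)=\tau/\rho$, followed by a busy period with $\mathcal N$ customers and length $\mathcal N\tau$. The number $\mathcal N$ has the Borel distribution $P(\mathcal N=k)=e^{-\rho k}(\rho k)^{k-1}/k!$ \cite{T61}. Since $k^k/k!\leq e^k$,
$$
\rho\,\E\big[\mathcal N;\,\mathcal N>J\big]\leq\sum_{k>J}(e\rho)^k\leq2^{-J}.
$$
Lemma \ref{repair} applies to the whole cycle if $\mathcal N\leq J$, and to its idle period in any case. The integral of $|\s|^2$ over a cycle of length $t$ is thus at most $\Gamma_2+6t/n+\mathcal N\tau\one_{\{\mathcal N>J\}}$. The law of large numbers gives
$$
\limsup_{t\to\infty}\av{|\s|^2}\leq\frac6n+n\lambda\Gamma_2+2^{-J}\qquad\text{a.s.}
$$
As $L\to\infty$ with $\gamma$ fixed, $\lambda\to0$. For all large $L$ the right side is at most $8\cdot2^{-J}$, which is less than $\exp(-\theta^{1/6}/25)$ when $\theta$ is large.
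\end{proof}

For these catastrophes the constant $\kappa_J^2$ of \cite{V12} is asymptotic to $\gamma$ as $L\to\infty$. Since $|\s-\p|^2\leq|\s|^2+2/n$ in the example, the estimate of \cite[Theorem 6.1]{V12} has no converse that is polynomial in $\kappa_J^2/\beta$ and uniform in the depth of the anomalies, even when $\p$ is nearly uniform. Theorem \ref{distance} provides such a converse for white noise.

The example needs a large cyclic component and large row constants, and so it does not cover games all of whose payoffs are of order $\beta$. The exponent $1/6$ has not been optimized. We do not know whether, under catastrophes of arbitrary depth, the long-run index has any positive lower bound that depends on $\beta/\gamma$ alone.

\begin{thebibliography}{99}

\bibitem{BR95}
V.~I. Bogachev and M.~R\"ockner.
\newblock Regularity of invariant measures on finite and infinite dimensional spaces and applications.
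\newblock {\em Journal of Functional Analysis}, 133:168--223, 1995.

\bibitem{CRT06}
E.~J. Cand\`es, J.~Romberg, and T.~Tao.
\newblock Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information.
\newblock {\em IEEE Transactions on Information Theory}, 52:489--509, 2006.

\bibitem{CLM25}
P.-L. Cauvin, D.~Legacci, and P.~Mertikopoulos.
\newblock The impact of uncertainty on regularized learning in games.
\newblock arXiv:2506.13286, 2025.

\bibitem{DT05}
D.~L. Donoho and J.~Tanner.
\newblock Sparse nonnegative solution of underdetermined linear equations by linear programming.
\newblock {\em Proc. Natl. Acad. Sci.}, 102:9446--9451, 2005.

\bibitem{DV75}
M.~D. Donsker and S.~R.~S. Varadhan.
\newblock Asymptotic evaluation of certain Markov process expectations for large time, I.
\newblock {\em Communications on Pure and Applied Mathematics}, 28:1--47, 1975.

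\bibitem{EP23}
M.~Engel and G.~Piliouras.
\newblock A stochastic variant of replicator dynamics in zero-sum games and its invariant measures.
\newblock arXiv:2302.06969, 2023.

\bibitem{FMS26}
E.~Ferragu, A.~Marguet, and C.~Smadi.
\newblock Competitive Lotka-Volterra systems with random catastrophes: invasion fitnesses and reversal of the competitive hierarchy.
\newblock arXiv:2610.29888, 2026.

\bibitem{FH92}
D.~Fudenberg and C.~Harris.
\newblock Evolutionary dynamics with aggregate shocks.
\newblock {\em Journal of Economic Theory}, 57(2):420--441, 1992.

\bibitem{HI09}
J.~Hofbauer and L.~A. Imhof.
\newblock Time averages, recurrence and transience in the stochastic replicator dynamics.
\newblock {\em Annals of Applied Probability}, 19(4):1347--1368, 2009.

\bibitem{I05}
L.~A. Imhof.
\newblock The long-run behavior of the stochastic replicator dynamics.
\newblock {\em Annals of Applied Probability}, 15(1B):1019--1045, 2005.

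\bibitem{MTD25}
E.~Mallmin, A.~Traulsen, and S.~De Monte.
\newblock Fluctuating growth rates link turnover and unevenness in species-rich communities.
\newblock arXiv:2505.01376, 2025.

\bibitem{S00}
S.~J. Schreiber.
\newblock Criteria for $C^r$ robust permanence.
\newblock {\em Journal of Differential Equations}, 162:400--426, 2000.

\bibitem{S05}
U.~Seifert.
\newblock Entropy production along a stochastic trajectory and an integral fluctuation theorem.
\newblock {\em Physical Review Letters}, 95:040602, 2005.

\bibitem{T61}
J.~C. Tanner.
\newblock A derivation of the Borel distribution.
\newblock {\em Biometrika}, 48:222--224, 1961.

\bibitem{V12}
A.~Vlasic.
\newblock Long-run analysis of the stochastic replicator dynamics in the presence of random jumps.
\newblock arXiv:1206.0344, 2012.

\end{thebibliography}

\end{document}
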